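# Pairwise statistics determine non-stationary Hawkes networks started at rest: stability and adaptive estimation for spike train analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The peristimulus time histogram (PSTH) and its joint version (JPSTH) only require two neurons to be recorded at a time. We prove that they determine a whole nonlinear, non-stationary Hawkes network. We assume that trials start at rest. The link function is known, non-decreasing and Lipschitz, and both its value and its slope are bounded below on the drives produced by at most one spike. Subject to this, baselines and time-varying interaction functions are arbitrary bounded functions, and the coupling may be strong.

For a fixed trial length and at most $d$ inputs per neuron, the correspondence is Lipschitz in both directions, with constants free of the number $M$ of neurons. We derive an adaptive estimate and an oracle inequality. On Hölder classes, $n$ recordings of each pair yield the minimax rate of $n$ simultaneous recordings of all the neurons. Finally, suppose that $k$ neurons are recorded per trial, on a schedule fixed in advance, and that the unknown functions lie in fixed finite-dimensional spaces. Then of order $(M/k)^2\Delta^{-2}\log M$ trials are necessary and sufficient to recover a graph whose connections have size at least $\Delta$.

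## 1 Introduction

A neuron recorded during a task changes its activity for two reasons. It follows the task, and it reacts to the spikes of other neurons. To separate these effects, neurophysiologists repeat the task and average over trials. The PSTH displays the mean firing rate of one neuron. The JPSTH displays the rate of pairs of spikes of two neurons, as a function of both spike times [2, 3]. These summaries are descriptive: a peak in the JPSTH may come from a connection, from a chain of connections or from a common input.

Hawkes processes [4, 5] and the closely related generalized linear models [6] give a meaning to direct connections. When the intensity is *linear* in the past spikes, second-order statistics suffice to find them. Bacry and Muzy proved this for stationary processes [7]; see also [8]. Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot [1] expressed the least-square estimate through counts close to the JPSTH. They ended their article by asking for a model that is both dependent and non-stationary, and that can still be estimated without restrictive assumptions on its functions.

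Inhibition and refractoriness make the intensity nonlinear, and the equations for pair correlations then involve correlations of every order. Existing guarantees for estimating interaction functions, such as [9, 10, 11], use simultaneous observation of the network. Yet the network is usually much larger than the set of neurons recorded in one session. Each data set of [1], for instance, consists of two neurons.

Several authors have therefore combined partial recordings. Turaga et al. [12] do so in a linear Gaussian model. Soudry et al. [13] reduce a generalized linear model to second-order statistics through a Gaussian approximation. They observe that the required recording time grows like the inverse square of the observed fraction of neurons. Mishchenko [14] studies the consistency and the data requirements of this "shotgun" approach. Two rigorous results concern the graph. De Santis et al. [15] recover it from pairs of neurons in a time-homogeneous model where each spike resets the membrane potential. Mossel and Sridhar [16] recover it for sparse, mutually exciting, non-stationary processes. To our knowledge, no earlier result shows that second-order statistics determine the functions of a nonlinear network, with an error bound uniform in its size.

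The first goal of this article is such a result, for trials that start at rest (Theorem 1). It is an analogue for spike trains of two uniqueness theorems of physics, Henderson's for pair potentials [17] and that of Runge and Gross for time-dependent potentials [18]. As in the latter, the initial state is given and the argument runs forward in time.

The second goal is estimation. Under the assumptions of Section 2.1, our estimate has the following features.

1. It never needs more than two neurons from the same trial.
2. It allows inhibition, a dead time and interactions that vary during the trial, with no condition on a spectral radius.
3. It adapts to the smoothness of the functions, at the rate that is optimal under full observation.
4. Its error, taken uniformly over the neurons, depends on $M$ only through $\log M$.

Section 2 presents the model and the identification theorem. Section 3 deals with estimation, and Section 4 with the number of trials needed to recover the graph. All proofs are in the Additional Files.

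We use the following notation. A spike of neuron $m$ at time $t$ is a point $x=(t,m)$ of $E=[0,T]\times\{1,\dots,M\}$, with $M\ge2$. A trial is a random finite subset $N$ of $E$, and $N_m$ is the set of spike times of neuron $m$. Integrals over $E$ are with respect to Lebesgue measure times counting measure.

## 2 PSTH and JPSTH: a complete description of a network started at rest

### 2.1 The model

Fix a dead time $\tau\in[0,T)$. Let $\mathcal T_{m\ell}=\{(t,s):0\le s<t\le T\}$, with the extra restriction $t-s\ge\tau$ when $\ell=m$. A *row* for neuron $m$ is a family $a=(a_0,a_1,\dots,a_M)$ of bounded measurable functions. Here $a_0$ is defined on $[0,T]$, and $a_\ell$ is defined on $\mathcal T_{m\ell}$ and extended by zero. For $x=(t,m)$ and a finite set $\omega\subset E$, put

$$u^a(x,\omega)=a_0(t)+\sum_{(s,\ell)\in\omega,\ s<t}a_\ell(t,s),\qquad |a(t)|^2=a_0(t)^2+\sum_{\ell=1}^M\int_0^t a_\ell(t,s)^2ds .$$

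A *network* $\theta$ has one row $\theta_m=(\nu_m,h_{m1},\dots,h_{mM})$ per neuron. The function $\nu_m$ is the baseline, and $h_{m\ell}$ is the interaction function from $\ell$ to $m$. We call $\ell$ an *input* of $m$ if $h_{m\ell}\neq0$. Under $\mathbb P_\theta$, the trial has conditional intensity

$$\lambda^\theta(x,N)=g(x,N)\,\Phi\big(u^{\theta_m}(x,N)\big),\qquad x=(t,m).\tag{1}$$

The factor $g(x,N)$ is $0$ if neuron $m$ has fired in $(t-\tau,t)$, and $1$ otherwise. No spike before time $0$ enters (1). This is what we mean by starting *at rest*.

**Assumption A.** The link $\Phi:\mathbb R\to[0,\infty)$ and the dead time $\tau$ are known. The link is non-decreasing and Lipschitz; locally Lipschitz is enough if $\tau>0$. There are an interval $I=[u_-,u_+]$ with $u_-<u_+$ and a number $\eta>0$ such that

$$\Phi(u)\ge\eta\quad\text{and}\quad\Phi(v)-\Phi(u)\ge\eta(v-u)\qquad\text{for all }u\le v\text{ in }I.$$

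Fix $d\ge1$. A row $\theta_m$ is *admissible* if it has at most $d$ inputs, and if $\nu_m(t)$ and $\nu_m(t)+h_{m\ell}(t,s)$ always lie in $I$. Let $\Theta$ be the set of networks whose rows are all admissible. Functions equal almost everywhere are identified.

For the softplus and logistic links, and for the exponential link with a dead time, every compact interval satisfies Assumption A. Every bounded network then belongs to $\Theta$ for some $I$ and $d$. For the link $\Phi(u)=\max(u,0)$ of [1], one needs $u_->0$. Outside the dead time, a single spike then cannot silence a neuron, although several spikes can. Conditions of this kind are used for identifiability from the full law in [10].

Throughout, $c$, $C$ and their indexed versions denote positive constants that depend only on $(\Phi,I,\eta,\tau,d,T)$. **They never depend on $M$.**

The theoretical PSTH $p^\theta_m$ and JPSTH $\rho^\theta_{m\ell}$ are the densities defined by

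$$\mathbb E_\theta\sum_{t\in N_m}f(t)=\int_0^T f\,p_m^\theta,\qquad \mathbb E_\theta\sum_{t\in N_m}\ \sum_{s\in N_\ell,\ s<t}f(t,s)=\int_{\mathcal T_{m\ell}}f\,\rho^\theta_{m\ell},$$

for all non-negative $f$. The case $\ell=m$ is included.

### 2.2 An elementary obstruction

Equality of pair statistics does not in general imply equality of connections. Take $\Phi(u)=\max(u,0)$ and $\tau=0$, and allow some activity before the trial. Neurons 1, 2 and 3 emit $U_1$, $U_2$ and $U_3$ spikes at independent uniform times in $(-1,0)$. The vector $(U_1,U_2,U_3)$ equals $(1,1,0)$, $(0,0,1)$ or $(2,0,1)$, with probabilities $1/2$, $1/4$ and $1/4$. After time $0$, these three neurons are independent Poisson processes of rate $6$, and neuron 4 starts firing at rate

$$\lambda=\max(6-4U_1+U_2,\,0).$$

Then

$$\mathbb EU_2=\mathbb EU_3=\tfrac12,\qquad \mathbb EU_1U_2=\mathbb EU_1U_3=\tfrac12,\qquad \mathbb E\lambda U_2=\mathbb E\lambda U_3=\tfrac32 .$$

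So exchanging neurons 2 and 3 leaves every PSTH and JPSTH on $(-1,T]$ unchanged. However, neuron 2 acts on neuron 4 and neuron 3 does not. Higher-order correlations hide the connection, and some assumption on the initial state is therefore needed.

### 2.3 Identification and stability

A network started at rest also develops higher-order correlations. But it creates them itself, through parameters that acted earlier, and this removes the ambiguity. Set

$$\|\theta-\theta'\|=\max_m\Big(\int_0^T|(\theta_m-\theta'_m)(t)|^2dt\Big)^{1/2},$$

$$\mathcal D(\theta,\theta')=\max_{m,\ell}\ \max\big\{\|p^\theta_m-p_m^{\theta'}\|_2,\ \|\rho^\theta_{m\ell}-\rho^{\theta'}_{m\ell}\|_2\big\}.$$

**Theorem 1.** *In model (1), under Assumption A, for every $M$ and all $\theta,\theta'\in\Theta$,*

$$c\,\|\theta-\theta'\|\le\mathcal D(\theta,\theta')\le C\,\|\theta-\theta'\|.$$

*In particular, within $\Theta$, the PSTHs and JPSTHs determine the baselines, the interaction functions, the graph and the joint law of the $M$ spike trains.*

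The two networks need not have the same graph, and a neuron may act on arbitrarily many others.

The proof splits the difference of the statistics at time $t$ into two terms. The first comes from the parameters at time $t$, and it has a sign because $\Phi$ is monotone. The second comes from the law of the past, and it is controlled by the parameters of nearby neurons before $t$. After discounting time by $e^{-\kappa t}$, with $\kappa$ large, the first term dominates. From now on, $\kappa$ is the constant fixed in (12). It does not depend on $M$.

## 3 Nonparametric and adaptive estimation from partial recordings

We have independent trials with law $\mathbb P_\theta$. In trial $i$, only the neurons of a set $O_i$ are recorded. The sets $O_i$ are chosen in advance and form the *design*. We assume that each pair of neurons is recorded together in at least $n\ge2$ trials. This covers $n$ recordings of the whole network, as well as one session of $n$ trials per pair.

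### 3.1 A convex contrast

Let $V$ and $W$ be finite-dimensional spaces of bounded functions of $t$ and of $(t,s)$ respectively, both containing the constants. Let $\Theta(V,W)$ be the set of networks in $\Theta$ with baselines in $V$ and interaction functions in $W$. For a row $a$, define

$$S^\theta_m(a)=\int_0^Te^{-\kappa t}\Big(a_0(t)p^\theta_m(t)+\sum_{\ell=1}^M\int_0^ta_\ell(t,s)\rho^\theta_{m\ell}(t,s)\,ds\Big)dt.\tag{2}$$

Take an orthonormal basis $(e_i)$ of $V$, and an orthonormal basis $(f_i)$ of the restrictions of $W$ to $\mathcal T_{m\ell}$. On rows built from $V$ and $W$, the linear form $S_m^\theta$ has as coefficients the means of the vectors

$$\Big(\sum_{t\in N_m}e^{-\kappa t}e_i(t)\Big)_i,\qquad\Big(\sum_{t\in N_m}\sum_{s\in N_\ell,\,s<t}e^{-\kappa t}f_i(t,s)\Big)_i .\tag{3}$$

For histogram bases, these are discounted PSTH and JPSTH counts. Replacing their means by estimates gives a linear form $\hat S_m$.

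Let $\Psi$ be a primitive of $\Phi$. Given a network $\xi\in\Theta$, consider the contrast

$$\gamma_m(a;\xi)=\int_0^Te^{-\kappa t}\,\mathbb E_\xi\big[g(x,N)\Psi(u^a(x,N))\big]dt-\hat S_m(a),\qquad x=(t,m).$$

It is convex in $a$. For a linear link, it has the quadratic form of the least-square contrast of [1, 9]. The use of $\Psi$ is the matching loss of [19], and replacing an empirical term by an expectation is the idea of expected log-likelihoods [20, 13]. Here the first term cannot be read from pairs of neurons. We evaluate it under the current estimate, which can be simulated, and we iterate.

> **Procedure 1** (spaces $V,W$; error probability $\alpha$)
>
> 1. Estimate the mean of each vector in (3) by the estimator of Lugosi and Mendelson [21], with error probability $\alpha/(2M^2)$. Use $n$ trials in which that vector is observed.
> 2. Choose any $\xi\in\Theta(V,W)$.
> 3. For each $m$, minimize $\gamma_m(\cdot\,;\xi)$, up to $1/n$, over the admissible rows built from $V$ and $W$. These $M$ rows form the new network $\xi$.
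> 4. Perform Step 3 a total of $\lceil\log_2n\rceil$ times, and return $\xi$.

Step 3 consists of one finite-dimensional convex problem for each neuron and each set of at most $d$ candidate inputs.

### 3.2 Oracle inequality

Take nested pairs of spaces $(V_j,W_j)_{1\le j\le J}$, with $D_j=\dim V_j+\dim W_j$ strictly increasing. Fix $\alpha\in(0,1)$. Let $\hat\theta_j$ be the output of Procedure 1 for $(V_j,W_j)$ and error probability $\alpha e^{-j}$. Following Goldenshluger and Lepski [22], put

$$\varepsilon_j=\sqrt{\frac{D_j+\log(M/\alpha)}{n}},\qquad H_j=\max_{i\ge j}\big(\|\hat\theta_i-\hat\theta_j\|-2C_*\varepsilon_i\big)_+,$$

where $C_*$ is the constant in (15). Let $\hat\jmath$ minimize $H_j+2C_*\varepsilon_j$, and set $\hat\theta=\hat\theta_{\hat\jmath}$.

**Theorem 2.** *Under Assumption A, let $\theta\in\Theta$, and let each pair be recorded in at least $n$ trials. With probability at least $1-\alpha$,*

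$$\|\hat\theta-\theta\|\le C\min_{j\le J}\Big\{\inf_{\vartheta\in\Theta(V_j,W_j)}\|\vartheta-\theta\|+\sqrt{\frac{D_j+\log(M/\alpha)}{n}}\Big\}.$$

Let $\Theta^{\beta,2}$ be the set of networks in $\Theta$ whose baselines and interaction functions have $\beta$-Hölder seminorm at most $Q$, as functions on $[0,T]$ and $[0,T]^2$. Define $\Theta^{\beta,1}$ in the same way, with interaction functions that are Hölder functions of $t-s$ alone.

For $q\in\{1,2\}$, we use piecewise polynomials of degree at most $\bar\beta$ on regular partitions with $2^j$ cells per axis, for $j\le\lceil\log_2n\rceil$. The variable of $W_j$ is $t-s$ if $q=1$, and $(t,s)$ if $q=2$. We take $\alpha=1/n$.

**Corollary 1.** *Under Assumption A, let $0<\beta\le\bar\beta$ and $\log M\le n$, and put*

$$r_n=n^{-\beta/(2\beta+q)}+\sqrt{\log(M)/n}.$$

*The following hold, with constants that may also depend on $\beta$, $\bar\beta$ and $Q$.*

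*(i) If each pair is recorded at least $n$ times, then $\mathbb P_\theta(\|\hat\theta-\theta\|\le Cr_n)\ge1-1/n$ for every $\theta\in\Theta^{\beta,q}$.*

*(ii) For every estimate $\tilde\theta$ based on $n$ recordings of all $M$ neurons, there is $\theta\in\Theta^{\beta,q}$ such that $\mathbb P_\theta(\|\tilde\theta-\theta\|\ge cr_n)\ge c$.*

The estimate $\hat\theta$ does not use $\beta$ or $Q$.

## 4 How many trials does the graph require?

Fix $V$ and $W$, of total dimension $D$. Let $\Theta_\Delta$ be the set of networks in $\Theta(V,W)$ whose non-zero interaction functions all satisfy $\|h_{m\ell}\|_2\ge\Delta$.

**Theorem 3.** *Under Assumption A, let $M\ge17$, $2\le k\le M$ and $0<\Delta\le(u_+-u_-)T/\sqrt2$. Consider designs fixed in advance that record at most $k$ neurons per trial.*

*(i) There is such a design with at most $C(M/k)^2(D+\log M)/\Delta^2$ trials for which a thresholded version of Procedure 1 returns the exact graph with probability at least $1-1/M$, for every $\theta\in\Theta_\Delta$.*

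*(ii) For every such design with at most $c(M/k)^2\log(M)/\Delta^2$ trials, every estimate of the graph is wrong with probability at least $1/2$ for some $\theta\in\Theta_\Delta$.*

For fixed $D$, the two bounds have the same order. The inverse-square dependence on the observed fraction $k/M$, reported in [13] for a discrete-time model, is thus the exact order in the present model.

## 5 Conclusion

For trials started at rest, and under Assumption A, non-stationarity and nonlinear dependence can both be estimated from the PSTH and the JPSTH alone. Recording each pair $n$ times gives the same rate as recording the whole network $n$ times. This answers the closing question of [1] for this class of models.

The result has limits. The link must be known, and every neuron of the network must be recorded in some trials. Section 2.2 shows that the initial state cannot be left arbitrary. For the rectifier, we do not treat the case where one spike can silence a neuron outside its dead time. Finally, the constants given by the proof, including the tuning constants $\kappa$ and $C_*$, grow very fast with $d$ and $T$. The theorems describe the dependence on $n$, $M$, $k$ and $\Delta$, and we have not studied practical calibration.

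## 6 Additional Files

### 6.1 Additional file 1: Proof of Theorem 1

If $\tau>0$, each neuron fires at most $T/\tau+1$ times. The drives of admissible rows then stay in a fixed compact interval containing $I$. We make $\Phi$ constant on each side of that interval, which changes neither the laws nor the contrasts. So we may assume that $\Phi$ is $L$-Lipschitz, and that it is bounded when $\tau>0$.

Fix $\theta,\theta'\in\Theta$, and write $\lambda=\lambda^\theta$, $\lambda'=\lambda^{\theta'}$ and $\delta=\theta-\theta'$. The components of the row $\delta_i$ are $\delta_{i0},\dots,\delta_{iM}$. Call a row $a$ *sparse* if at most $2d$ of $a_1,\dots,a_M$ are non-zero. The difference of two admissible rows is sparse. For now $\kappa>0$ is arbitrary, and we set

$$\|a\|_\kappa^2=\int_0^Te^{-\kappa t}|a(t)|^2dt,\qquad\|\delta\|_\kappa=\max_m\|\delta_m\|_\kappa .$$

No constant in Lemmas 1 to 3 depends on $\kappa$.

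Let $A_{m\ell}=1$ if $\ell=m$ or if $\ell$ is an input of $m$ in $\theta$ or $\theta'$, and $A_{m\ell}=0$ otherwise. The row sums of $A$ are at most $2d+1$, so those of $e^{CA}$ are bounded independently of $M$. We use the following form of Grönwall's lemma, obtained by iteration. Let $\varphi$ be a bounded non-negative vector function, and let $b$ be non-negative and non-decreasing. Then, componentwise,

$$\varphi(t)\le b(t)+C\int_s^tA\varphi(r)\,dr\ \text{ on }[s,T]\quad\Longrightarrow\quad\varphi(t)\le e^{CTA}b(t).\tag{4}$$

#### 6.1.1 Coupling and moments

For finite sets $\omega,\omega'\subset E$, let $Z_j(t,\omega)$ be one plus the number of points of $\omega$ in $[0,t)\times\{j\}$. Let $X_j(t,\omega,\omega')$ be the number of points of their symmetric difference in the same set. There is a constant $K$ such that, for $x=(t,m)$,

$$\lambda(x,\omega)\le\bar\lambda(x,\omega):=K\big(AZ(t,\omega)\big)_m,\qquad|\lambda(x,\omega)-\lambda(x,\omega')|\le K\big(AX(t,\omega,\omega')\big)_m,\tag{5}$$

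and the same holds for $\lambda'$. Indeed, $|h_{m\ell}|\le u_+-u_-$. Moreover, the factors $g$ can differ only if $\tau>0$ and $X_m\ge1$, and $\Phi$ is bounded in that case.

We use Poisson embedding [5]. Let $\Pi$ be a unit Poisson process on $E\times\mathbb R_+$, with natural filtration $(\mathcal F_t)$. For a finite set $Y\subset E$ of *forced* spikes, define $N^Y$ recursively in time by

$$N^Y=Y\cup\{z:\ (z,v)\in\Pi\text{ for some }v\le\lambda(z,N^Y)\}.$$

Define $N'^Y$ and $\bar N^Y$ in the same way from $\lambda'$ and $\bar\lambda$, with the same $\Pi$. We omit $Y$ when it is empty, so $N$ and $N'$ have laws $\mathbb P_\theta$ and $\mathbb P_{\theta'}$.

The size of $\bar N^Y$ is dominated by a linear birth process, so it has finite moments of all orders. Since $\bar\lambda$ is increasing in $\omega$, induction on the points shows that $\bar N^Y$ contains $N^Y$, $N'^Y$ and $\bar N$. Write $Z^Y(t)=Z(t,\bar N^Y)$ and $X^Y(t)=X(t,N^Y,N'^Y)$.

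Suppose that atoms $(y_i,v_i)$, $i\le k$, are added to $\Pi$, and put $Y'=Y\cup\{y_1,\dots,y_k\}$. They are all accepted exactly when $v_i\le\lambda(y_i,N^{Y'})$ for every $i$, and the resulting process is then $N^{Y'}$. The multivariate Mecke equation [23, Theorem 4.4] therefore gives, for $F\ge0$,

$$\mathbb E\sum_{\substack{y_1,\dots,y_k\in N^Y\setminus Y\\ \text{distinct}}}F(y_1,\dots,y_k,N^Y)=\int_{E^k}\mathbb E\Big[F(y_1,\dots,y_k,N^{Y'})\prod_{i\le k}\lambda(y_i,N^{Y'})\Big]dy.\tag{6}$$

The same identity holds for $N'$ and $\bar N$. Note that $\lambda(y,N^y)=\lambda(y,N)$.

**Lemma 1.** *If $Y$ has at most four points, then $\mathbb E\,Z_j^Y(T)^4\le C$ for every $j$. The factorial moment densities of $N$ of order at most four are bounded by $C$. Moreover, for all $m,\ell$ and all square integrable $f$,*

$$\mathbb E\Big(\sum_{t\in N_m}f(t)\Big)^2\le C\|f\|_2^2,\qquad\mathbb E\Big(\sum_{t\in N_m}\sum_{s\in N_\ell,\,s<t}f(t,s)\Big)^2\le C\|f\|_2^2,$$

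*and $\mathbb E\,u^a(x,N)^2\le C|a(t)|^2$ for every sparse row $a$ and $x=(t,m)$.*

*Proof.* Let $\tilde Z_j(t)$ be $5$ plus the number of unforced points of $\bar N^Y$ in $[0,t)\times\{j\}$. Then $Z^Y\le\tilde Z$, and $\tilde Z_j$ jumps at rate at most $K(A\tilde Z)_j$. Since $(z+1)^4-z^4\le15z^3$ for $z\ge1$, Hölder's inequality gives

$$\max_j\mathbb E\tilde Z_j(t)^4\le5^4+15K(2d+1)\int_0^t\max_j\mathbb E\tilde Z_j(r)^4dr.$$

Grönwall's lemma proves the first claim. The second follows from (5), (6) and Hölder's inequality.

Now expand the squares according to which points coincide. The first square has expectation at most $C\int f^2+C(\int|f|)^2$. In the second square, identical pairs contribute at most $C\|f\|_2^2$. By Cauchy–Schwarz, pairs with one common point contribute at most $CT\|f\|_2^2$, and disjoint pairs at most $CT^2\|f\|_2^2$. Finally, $u^a(x,N)$ is the sum of $a_0(t)$ and at most $2d$ sums of the first type. $\square$

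#### 6.1.2 The influence of the past

For a row $a$ and $x=(t,m)$, define

$$\mathcal R^{\theta,\theta'}_m(a)=\int_0^Te^{-\kappa t}\,\mathbb E\big[u^a(x,N)\lambda'(x,N)-u^a(x,N')\lambda'(x,N')\big]dt.$$

The same functional is evaluated on both processes, so this term only reflects the difference between the laws of their pasts.

**Lemma 2.** *For every $m$ and every sparse row $a$,*

$$|\mathcal R_m^{\theta,\theta'}(a)|\le C_2\,\kappa^{-1/2}\|a\|_\kappa\|\theta-\theta'\|_\kappa .$$

*The non-zero components of $a$ need not correspond to inputs in $\theta$ or $\theta'$.*

*Proof.* Put $b_i(t)=(\int_0^t|\delta_i(r)|^2dr)^{1/2}$. For $z=(r,i)$, let

$$G(z,\omega)=|\delta_{i0}(r)|+\sum_{(s,\ell)\in\omega,\,s<r}|\delta_{i\ell}(r,s)|.$$

By (5), the count $X_i^Y$ jumps at rate

$$|\lambda(z,N^Y)-\lambda'(z,N'^Y)|\le L\,G(z,\bar N^Y)+K\big(AX^Y(r)\big)_i.\tag{7}$$

Apply (6) to the unforced points of $\bar N^Y$, and use Lemma 1. Since $\delta_i$ is sparse, we get, for all $j$ and $y=(s,\ell)$,

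$$\mathbb E\big[Z_j(T)G(z,\bar N)\big]\le C|\delta_i(r)|,\qquad\mathbb E\big[Z^y_j(T)G(z,\bar N^y)\big]\le C|\delta_i(r)|+C|\delta_{i\ell}(r,s)|.\tag{8}$$

*Step 1: no forced spike.* Let $\varphi_i(t)=\max_j\mathbb E[X_i(t)Z_j(t)]$, which is non-decreasing in $t$. By (7) and (8),

$$\max_j\mathbb E\big[Z_j(r)\,|\lambda(z,N)-\lambda'(z,N')|\big]\le C|\delta_i(r)|+C\big(A\varphi(r)\big)_i.\tag{9}$$

Since $Z_j\ge1$, we have $d(X_iZ_j)\le2Z_j\,dX_i+X_i\,dZ_j$, including at simultaneous jumps. The first term is controlled by (9). The second has expected rate $K\,\mathbb E[X_i(AZ)_j]\le C\varphi_i\le C(A\varphi)_i$. Hence $\varphi(t)\le Cb(t)+C\int_0^tA\varphi$, and (4) yields

$$\varphi(t)\le Ce^{CA}b(t).\tag{10}$$

*Step 2: one forced spike.* By (6), the expectation in $\mathcal R_m^{\theta,\theta'}(a)$ equals

$$a_0(t)R_0(t)+\sum_{\ell=1}^M\int_0^ta_\ell(t,s)R_\ell(t,s)\,ds,$$

where, with $y=(s,\ell)$,

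$$R_0(t)=\mathbb E[\lambda'(x,N)-\lambda'(x,N')],\qquad R_\ell(t,s)=\mathbb E\big[\lambda(y,N)\lambda'(x,N^y)-\lambda'(y,N')\lambda'(x,N'^y)\big].$$

By (5), $|R_0(t)|\le K(A\varphi(t))_m$. Also $|R_\ell(t,s)|\le P_1+P_2$, with

$$P_1=\mathbb E\big[|\lambda(y,N)-\lambda'(y,N')|\,\lambda'(x,N^y)\big],\qquad P_2=\mathbb E\big[\lambda'(y,N')\,|\lambda'(x,N^y)-\lambda'(x,N'^y)|\big].$$

We first bound $P_1$. Let $\mathbf 1_\ell$ be the $\ell$th coordinate vector. The linear form of $\bar\lambda$ gives

$$\mathbb E[Z^y(t)\mid\mathcal F_s]=e^{K(t-s)A}(Z(s)+\mathbf 1_\ell)\le2e^{KTA}Z(s).$$

So $\mathbb E[\lambda'(x,N^y)\mid\mathcal F_s]$ is at most a combination of the $Z_j(s)$, with deterministic non-negative weights of sum at most $C$. The other factor in $P_1$ is $\mathcal F_s$-measurable. By (9),

$$P_1\le C|\delta_\ell(s)|+C\big(A\varphi(t)\big)_\ell .$$

To bound $P_2$, put $\psi_i(r)=\mathbb E[\lambda'(y,N')X_i^y(r)]$ for $r\ge s$. Then $P_2\le K(A\psi(t))_m$. The weight $\lambda'(y,N')$ is $\mathcal F_s$-measurable and at most $K(AZ(s))_\ell$. The forced spike belongs to both processes, so it adds nothing to $X^y$. Thus (7) and (8) give

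$$\psi_i(t)\le C\varphi_i(s)+Cb_i(t)+Cv_i(t,s)+K\int_s^t\big(A\psi(r)\big)_i\,dr,\qquad v_i(t,s)=\int_s^t|\delta_{i\ell}(r,s)|\,dr.$$

By (4),

$$\psi(t)\le Ce^{KTA}\big(\varphi(t)+b(t)+v(t,s)\big).$$

By Cauchy–Schwarz, $\|v_i(t,\cdot)\|_{\mathbb L_2[0,t]}\le\sqrt T\,b_i(t)$.

*Step 3: integration.* Combine these bounds with (10) and Minkowski's inequality. Entrywise, $A$ and the identity are at most $e^A$. So, for a matrix of the form $\Gamma=Ce^{CA}$ and for every $\ell$,

$$|R_0(t)|+\|R_\ell(t,\cdot)\|_{\mathbb L_2[0,t]}\le(\Gamma b(t))_m+(\Gamma b(t))_\ell .$$

The row $a$ is sparse and $\Gamma$ has bounded row sums. Hence the expectation in $\mathcal R_m^{\theta,\theta'}(a)$ is at most $|a(t)|\sum_jw_jb_j(t)$ in absolute value, where the $w_j\ge0$ do not depend on $t$ and $\sum_jw_j\le C$. By Fubini's theorem,

$$\int_0^Te^{-\kappa t}b_j(t)^2dt\le\kappa^{-1}\|\delta_j\|_\kappa^2.$$

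The Cauchy–Schwarz inequality in $\mathbb L_2(e^{-\kappa t}dt)$ concludes the proof. $\square$

#### 6.1.3 The influence of the present

**Lemma 3.** *Let $F\ge0$ on $\mathbb R^2$, with $F(u,v)\ge\frac\eta2(u-v)^2$ on $I^2$. Let $\vartheta,\vartheta'$ be admissible rows for neuron $m$, and let $x=(t,m)$. For every $\theta\in\Theta$,*

$$\mathbb E_\theta\big[g(x,N)F\big(u^\vartheta(x,N),u^{\vartheta'}(x,N)\big)\big]\ge c_3\,|(\vartheta-\vartheta')(t)|^2 .$$

*Proof.* Let $\mathcal P$ consist of $m$ and its inputs in $\vartheta$ and $\vartheta'$. Let $\mathcal J$ consist of $\mathcal P$ and the inputs, in $\theta$, of the members of $\mathcal P$. Then $\mathcal J$ has at most $(2d+1)(d+1)$ elements. We claim that, if $Y$ has at most one point,

$$\mathbb P\big(N^Y\setminus Y\text{ has no point in }[0,T]\times\mathcal J\big)\ge c.\tag{11}$$

Build $\tilde N$ like $N^Y$, after deleting the atoms of $\Pi$ carried by the neurons of $\mathcal J$. Then $\tilde N\subset\bar N^Y$, and $\tilde N$ is independent of the deleted atoms. If none of these atoms lies below the graph of $\lambda(\cdot,\tilde N)$, then $N^Y=\tilde N$ and the event in (11) occurs. By Jensen's inequality and Lemma 1, this has probability

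$$\mathbb E\exp\Big(-\int_{[0,T]\times\mathcal J}\lambda(z,\tilde N)\,dz\Big)\ge\exp\Big(-\int_{[0,T]\times\mathcal J}\mathbb E\bar\lambda(z,\bar N^Y)\,dz\Big)\ge c.$$

This proves (11).

Put $a=\vartheta-\vartheta'$. The integrand in the lemma is non-negative, so we may restrict the expectation to two disjoint events.

On the first event, $\mathcal J$ has no spike before $t$. Then $g=1$ and both drives lie in $I$. By (11), the contribution is at least $c\,a_0(t)^2$.

On the second event, $\mathcal J$ has exactly one spike $y=(s,\ell)$ before $t$, with $\ell\in\mathcal P$ and $(t,s)\in\mathcal T_{m\ell}$. Again $g=1$ and both drives lie in $I$. By (6), the density of this event in $y$ is

$$\mathbb E\big[\lambda(y,N)\,\mathbf 1\{N^y\cap([0,t)\times\mathcal J)=\{y\}\}\big].$$

When the indicator equals one, neither $\ell$ nor its inputs have fired before $s$. Hence $\lambda(y,N)=\Phi(\nu_\ell(s))\ge\eta$, and the density is at least $c$ by (11).

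The expectation in the lemma is therefore at least

$$c\Big(a_0(t)^2+\sum_{\ell\in\mathcal P}\int_{\{s:(t,s)\in\mathcal T_{m\ell}\}}\big(a_0(t)+a_\ell(t,s)\big)^2ds\Big).$$

We conclude with $a_\ell^2\le2(a_0+a_\ell)^2+2a_0^2$ and $|\mathcal P|\le2d+1$. $\square$

#### 6.1.4 End of the proof

We now fix

$$\kappa=(2C_2/c_3)^2.\tag{12}$$

The norms $\|\cdot\|_\kappa$ and $\|\cdot\|$ are then equivalent, with constants free of $M$.

By the definition of the conditional intensity, (2) can be written as $S_m^\theta(a)=\int_0^Te^{-\kappa t}\mathbb E[u^a(x,N)\lambda(x,N)]dt$. Hence

$$S^\theta_m(a)-S^{\theta'}_m(a)=\int_0^Te^{-\kappa t}\,\mathbb E\big[u^a(x,N)(\lambda-\lambda')(x,N)\big]dt+\mathcal R_m^{\theta,\theta'}(a).\tag{13}$$

*Upper bound.* We have $|\lambda-\lambda'|(x,N)\le L|u^{\delta_m}(x,N)|$. Cauchy–Schwarz and Lemmas 1 and 2 give, for every sparse row $a$,

$$|S^\theta_m(a)-S^{\theta'}_m(a)|\le C\|a\|_\kappa\|\theta-\theta'\|.\tag{14}$$

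Apply this to the row whose only non-zero component is $a_0=p^\theta_m-p_m^{\theta'}$, and then to the row whose only non-zero component is $a_\ell=\rho^\theta_{m\ell}-\rho^{\theta'}_{m\ell}$. These functions are bounded by Lemma 1. In both cases the left side of (14) equals $\|a\|_\kappa^2$. So $\mathcal D(\theta,\theta')\le C\|\theta-\theta'\|$.

*Lower bound.* Choose $m$ with $\|\delta_m\|_\kappa=\|\delta\|_\kappa$, and take $a=\delta_m$ in (13). Lemma 3, with $F(u,v)=(u-v)(\Phi(u)-\Phi(v))$, bounds the first term below by $c_3\|\delta\|_\kappa^2$. By Lemma 2 and (12), the second term is at least $-\frac{c_3}2\|\delta\|_\kappa^2$. Therefore

$$\frac{c_3}2e^{-\kappa T}\|\delta\|^2\le S^\theta_m(\delta_m)-S^{\theta'}_m(\delta_m)\le(2d+1)\,\|\delta\|\,\mathcal D(\theta,\theta').$$

The last inequality is Cauchy–Schwarz in (2), where at most $2d+1$ terms are non-zero. $\square$

### 6.2 Additional file 2: Proof of Theorem 2

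We use the following result [21, Theorem 1]. There is a universal constant $C_0$ with this property. Let $\alpha'\in(0,1)$, and take $n\ge C_0\log(2/\alpha')$ independent copies of a random vector with covariance matrix $\Sigma$. Then an estimator depending only on the sample and on $\alpha'$ estimates the mean, with probability at least $1-\alpha'$, with Euclidean error at most

$$C_0\sqrt{\big(\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\log(2/\alpha')\big)/n}.$$

#### 6.2.1 Fixed spaces

Consider Procedure 1, with $D=\dim V+\dim W$ and $\varepsilon=\sqrt{(D+\log(M/\alpha))/n}$. The set $\Theta$ has diameter at most $C$. If $n<C_0\log(4M^2/\alpha)$, then $\varepsilon\ge c$, so any output is within $C\varepsilon$ of $\theta$. In that case Step 1 may return zero.

Otherwise, Lemma 1 shows that each vector in (3) has $\|\Sigma\|_{\rm op}\le C$, and hence $\operatorname{tr}\Sigma\le CD$. There are at most $2M^2$ such vectors. By a union bound, with probability at least $1-\alpha$,

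$$|\hat S_m(a)-S_m^\theta(a)|\le C\varepsilon\|a\|_\kappa$$

for all $m$ and all sparse rows $a$ built from $V$ and $W$. No independence between different pairs is needed. We work on this event.

Fix $\vartheta\in\Theta(V,W)$. Let $\xi^+$ be the network obtained from $\xi$ by Step 3, and put $a=\xi^+_m-\vartheta_m$. The function

$$F(u,v)=\Psi(u)-\Psi(v)-\Phi(v)(u-v)$$

satisfies the assumptions of Lemma 3. Applying that lemma under $\mathbb P_\xi$, we get

$$\frac1n\ge\gamma_m(\xi_m^+;\xi)-\gamma_m(\vartheta_m;\xi)\ge c_3\|a\|_\kappa^2+\int_0^Te^{-\kappa t}\,\mathbb E_\xi\big[u^a(x,N)\lambda^\vartheta(x,N)\big]dt-\hat S_m(a).$$

The integral equals $S_m^\vartheta(a)+\mathcal R_m^{\xi,\vartheta}(a)$. By Lemma 2, (12) and (14),

$$c_3\|a\|_\kappa^2\le\frac1n+\|a\|_\kappa\Big(\frac{c_3}2\|\xi-\vartheta\|_\kappa+C\|\vartheta-\theta\|+C\varepsilon\Big).$$

Solve this quadratic inequality, use $n^{-1/2}\le\varepsilon$, and take the maximum over $m$. This gives

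$$\|\xi^+-\vartheta\|_\kappa\le\tfrac12\|\xi-\vartheta\|_\kappa+C\big(\|\vartheta-\theta\|+\varepsilon\big).$$

After $\lceil\log_2n\rceil$ steps, the starting point contributes at most $C/n$. So the output is within $C(\|\vartheta-\theta\|+\varepsilon)$ of $\theta$, for every $\vartheta\in\Theta(V,W)$.

#### 6.2.2 Selection

Put $B_j=\inf_{\vartheta\in\Theta(V_j,W_j)}\|\vartheta-\theta\|$. We have $D_j\ge j$ and $\sum_{j\ge1}e^{-j}<1$. So there is a constant $C_*$ such that, with probability at least $1-\alpha$,

$$\|\hat\theta_j-\theta\|\le C_*(B_j+\varepsilon_j)\quad\text{for all }j\le J.\tag{15}$$

The $B_j$ are non-increasing and the $\varepsilon_j$ are increasing, so (15) implies $H_j\le2C_*B_j$. By the definitions of $H$ and $\hat\jmath$, for every $j$,

$$\|\hat\theta_{\hat\jmath}-\hat\theta_j\|\le H_{\min(j,\hat\jmath)}+2C_*\varepsilon_{\max(j,\hat\jmath)}\le(H_{\hat\jmath}+2C_*\varepsilon_{\hat\jmath})+(H_j+2C_*\varepsilon_j)\le4C_*(B_j+\varepsilon_j).$$

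Together with (15), this gives $\|\hat\theta-\theta\|\le5C_*\min_j(B_j+\varepsilon_j)$. $\square$

### 6.3 Additional file 3: Proofs of Theorem 3 and Corollary 1

Let $\theta^0$ be the network with all baselines equal to $u_-$ and no interaction. Suppose that $\theta\in\Theta$ differs from $\theta^0$ in a single row. Both intensities have the same factor $g$, and $\lambda^{\theta^0}\ge\eta$ where $g=1$. We use the likelihood formula for point processes, the inequality $v\log(v/w)-v+w\le(v-w)^2/w$ and Lemma 1. They bound the Kullback–Leibler divergence of one trial:

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^0})\le\eta^{-1}\int_E\mathbb E_\theta\big(\lambda^\theta-\lambda^{\theta^0}\big)^2(x,N)\,dx\le C\|\theta-\theta^0\|^2.\tag{16}$$

#### 6.3.1 Proof of Theorem 3

(i) Split the neurons into at most $4M/k$ groups of size at most $\lfloor k/2\rfloor$. Record each pair of groups in $n$ trials. This uses at most $8n(M/k)^2$ trials, and every pair of neurons is recorded at least $n$ times.

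Take $\alpha=1/M$ and $n=\lceil C(D+\log M)/\Delta^2\rceil$, with $C$ large enough. By Section 6.2.1 with $\vartheta=\theta$, the output of Procedure 1 is at distance less than $\Delta/2$ from $\theta$ with probability at least $1-1/M$. On that event, $h_{m\ell}\ne0$ if and only if $\|\hat h_{m\ell}\|_2>\Delta/2$.

(ii) Consider a design with $n_{\rm tot}$ trials. Let $n_{m\ell}$ be the number of trials that record both $m$ and $\ell$. Since $\sum_{m\ne\ell}n_{m\ell}\le n_{\rm tot}k^2$, there is a neuron $m$ with

$$\sum_{\ell\ne m}n_{m\ell}\le n_{\rm tot}k^2/M.$$

For $\ell\ne m$, obtain $\theta^\ell$ from $\theta^0$ by setting $h_{m\ell}\equiv\sqrt2\Delta/T$. These $M-1$ networks belong to $\Theta_\Delta$ and have distinct graphs.

Under $\theta^\ell$, every neuron other than $m$ has the law $\mu_0$ of an isolated neuron. Neuron $m$ has a law $\mu_1$ that does not depend on $\ell$. Let $\mathbb Q$ be the law under which the neurons are independent with these marginals.

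A trial that does not record both $m$ and $\ell$ has the same observed law under $\mathbb P_{\theta^\ell}$ and under $\mathbb Q$. For a trial that records both, let $\mu$ be the joint law of $(N_m,N_\ell)$ under $\theta^\ell$. By (16), the divergence between the observed laws is

$$\mathrm{KL}(\mu,\mu_1\otimes\mu_0)=\mathrm{KL}(\mu,\mu_0\otimes\mu_0)-\mathrm{KL}(\mu_1,\mu_0)\le C\Delta^2.$$

Now draw $\ell$ uniformly. The mutual information between $\ell$ and the data is at most the average divergence from the law of the data under $\mathbb Q$. It is therefore at most $C\Delta^2n_{\rm tot}k^2/(M(M-1))$. If the constant $c$ in the statement is small enough, this is at most $\frac14\log(M-1)$. By Fano's inequality, the probability of finding $\ell$ is at most

$$\frac14+\frac{\log2}{\log(M-1)}\le\frac12.\qquad\square$$

#### 6.3.2 Proof of Corollary 1

(i) Piecewise Taylor polynomials approximate each baseline and each non-zero interaction function with uniform error at most $\zeta=C2^{-j\beta}$. Write $I=[u_0-w,u_0+w]$, and replace these approximations $\tilde\nu$ and $\tilde h$ by

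$$u_0+\frac{w}{w+2\zeta}(\tilde\nu-u_0)\qquad\text{and}\qquad\frac{w}{w+2\zeta}\,\tilde h.$$

The resulting rows are admissible, so $B_j\le C2^{-j\beta}$. Also $D_j\le C2^{jq}$. Apply Theorem 2 with $2^j$ of order $n^{1/(2\beta+q)}$. The term $\sqrt{\log(n)/n}$ coming from $\alpha=1/n$ is at most $Cn^{-\beta/(2\beta+q)}$.

(ii) It is enough to treat the two terms of $r_n$ separately.

For the first term, let $R=8\lceil n^{1/(2\beta+q)}\rceil$. Take $R^q$ smooth non-negative bumps with disjoint supports, of width of order $1/R$ and of height $\sigma R^{-\beta}$. If $q=2$, place them in a fixed square inside $\mathcal T_{12}$. If $q=1$, take them as functions of $t-s\in(0,T/2)$. For a small constant $\sigma$, adding any subfamily of these bumps to $\theta^0$, as the function $h_{12}$, gives a network in $\Theta^{\beta,q}$.

The Varshamov–Gilbert bound [24, Lemma 2.9] provides at least $2^{R^q/8}$ such networks, at distance at least $c\sigma R^{-\beta}$ from each other and from $\theta^0$. By (16), their divergences from $\theta^0$ over $n$ trials are at most

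$$Cn\sigma^2R^{-2\beta}\le C\sigma^2R^q.$$

For $\sigma$ small, this is below one sixteenth of the logarithm of their number. Theorem 2.5 of [24] then shows that, under one of these networks or under $\theta^0$, any estimate has error at least $cn^{-\beta/(2\beta+q)}$ with probability at least $c$.

If $M<17$, the second term of $r_n$ is at most a constant times the first. If $M\ge17$, use the networks $\theta^\ell$ of Section 6.3.1, with $k=M$, $n_{\rm tot}=n$ and $\Delta^2=c\log(M)/n$. Since $\log M\le n$, this value of $\Delta$ is allowed when $c$ is small. These networks consist of constant functions, so they belong to $\Theta^{\beta,q}$. They are at distance $\sqrt2\Delta$ from each other. An estimate with error less than $\Delta/\sqrt2$ would identify $\ell$, and we have shown that this fails with probability at least $1/2$ for some $\ell$. $\square$
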